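\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf\Large An elementary proof, and a correction, of the asymptotic normality theorem for empirical stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Empirical stratification describes how a treatment effect varies with a baseline prediction of a post-treatment variable (PV). The main theorem of \citet{CWZ} states that a cross-fitted estimator of the associated projection parameter is asymptotically normal, with a consistently estimated variance. This paper gives a short proof and a necessary correction. As printed, the theorem is false, because its conditions do not control the product of the outcome and PV regression errors. Under the printed rates, we prove consistency of the estimator and of its variance estimator, together with an expansion containing one explicit bias term. The estimator is asymptotically linear with the efficient influence function exactly when this term is $\op(n^{-1/2})$. The proof uses Taylor's formula, a second-moment bound on a finite grid, and convexity of the population loss. It needs no Donsker condition, no preliminary consistency argument and no sample Jacobian.
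\end{abstract}

\section{Introduction}

\subsection{Motivation and research questions}

Investigators often want to know whether a treatment works differently for people who are likely to suffer an adverse event, or to comply with their assignment. Such events are post-treatment variables (PVs), and comparisons within their observed levels need not be causal. \citet{CWZ}, henceforth CWZ, stratify instead on an empirical score, which predicts the potential PVs from baseline covariates. They project the resulting empirical-stratum treatment effect (ETE) onto a working model and estimate the projection by a cross-fitted equation based on the efficient influence function (EIF). Their Theorem~2, on which their confidence intervals rest, asserts asymptotic normality and consistent variance estimation.

Results of this kind are usually proved with empirical process theory \citep{DML,KBW,Fava}, or by differentiating the sample estimating equation \citep{LR}. In the usual argument, consistency is assumed or proved first, and the equation is linearized afterwards. This raises two questions. How much of that apparatus does the present problem need? And which nuisance errors determine whether the conclusion holds?

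\subsection{Our contributions}

This paper makes two contributions. First, it gives a self-contained proof in which existence, consistency, the convergence rate and the limit law all follow from one uniform expansion. The structural observation is that the Jacobian of the population equation is, up to sign, the Hessian of a least-squares loss. The nonsingularity assumed by CWZ therefore forces strong convexity on the whole parameter neighborhood. The random part is controlled by rounding the parameter to a geometric grid, a device that goes back to \citet{Huber}. The only limit theorems used are the law of large numbers and the central limit theorem for independent, identically distributed vectors. No result of CWZ is used.

Second, the proof exposes a missing condition. \emph{Theorem~2 of CWZ cannot be proved as printed}: Proposition~\ref{prop:counter} is a counterexample with bounded data, a known propensity score and a linear working model. Theorem~\ref{thm:main} keeps the printed rates, nonlinear working models and nonlinear scores, and gives a necessary and sufficient condition for efficient asymptotic linearity. Adding one product rate restores every conclusion of the original theorem.

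\section{The empirical stratification setting}

\subsection{Preliminaries}

The data are $n$ independent copies of $O=(X,Z,M,Y)$, consisting of covariates, a binary treatment, a PV and an outcome. The potential values $M(a)$ and $Y(a)$, $a\in\{0,1\}$, are integrable, with $M=M(Z)$ and $Y=Y(Z)$.

\begin{assumption}[Treatment ignorability]\label{a:ign}
$\{Y(1),Y(0),M(1),M(0)\}\indep Z\mid X$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
$\Prob(Z=1\mid X)$ is bounded away from $0$ and $1$.
\end{assumption}

Fix a treatment level $z$, which we mostly suppress, as we do the argument $X$. Put
\[
\pi_a=\Prob(Z=a\mid X),\qquad h_a=\E[M\mid Z=a,X],\qquad \mu=\E[Y\mid Z=z,X],
\]
and write $h=(h_1,h_0)$ and $\gamma=(\mu,h_1,h_0,\pi_1,\pi_0)$. The empirical score is $\tau=r(h)$ for a given function $r$. For a working model $\eta(t;\beta)$ with $\beta\in\mathbb R^q$, the projection parameter $\beta_z$ minimizes
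\[
Q(\beta)=\tfrac12\E\bigl[\{\E[Y(z)\mid\tau]-\eta(\tau;\beta)\}^2\bigr].
\]
We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(\Prob)$ norm. The symbol $\Prob f$ denotes the mean of $f$ over a new observation, with fitted functions held fixed, and $\Prob_nf$ is the sample mean. Let $\N=\{\beta:|\beta-\beta_z|\le\delta\}$ for a fixed $\delta>0$.

\begin{assumption}[Smoothness]\label{a:smooth}
The true and fitted values of $\tau$ lie in a fixed compact interval $\mathcal T$, and those of $h$ lie in a fixed convex set $\mathcal H$. The function $\eta$ is twice continuously differentiable, and
\[
\eta^{(1)}=\partial_t\eta,\qquad \eta^{(2)}=\partial_\beta\eta,\qquad
\eta^{(21)}=\partial_t\partial_\beta\eta,\qquad \eta^{(22)}=\partial_\beta\partial_\beta^\top\eta
\]
are bounded and Lipschitz on $\mathcal T\times\N$. The function $r$ is differentiable, and its derivatives $r_a=\partial r/\partial h_a$ are bounded and Lipschitz on $\mathcal H$.
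\end{assumption}

\subsection{The EIF-based estimator}

Evaluate $\eta$ and its derivatives at $(\tau;\beta)$. The estimating function of CWZ is
\begin{equation}\label{eq:Omega}
\Omega(\beta,\gamma)=\eta^{(2)}\,(Y^\dagger-\eta)+\bigl\{\eta^{(21)}\,(\mu-\eta)-\eta^{(2)}\eta^{(1)}\bigr\}D,
\end{equation}
where
\[
Y^\dagger=\mu+\frac{\I(Z=z)}{\pi_z}(Y-\mu),\qquad
D=\sum_{a=0}^1\frac{\I(Z=a)}{\pi_a}\,r_a(h)(M-h_a).
\]
With $b^{\otimes2}=bb^\top$, define
\[
\Psi(\beta)=\Prob\bigl[\eta^{(2)}\,(\mu-\eta)\bigr],\qquad
H(\beta)=\Prob\bigl[\{\eta^{(2)}\}^{\otimes2}-\eta^{(22)}\,(\mu-\eta)\bigr],
\]
and set $H=H(\beta_z)$, $\psi=H^{-1}\Omega(\beta_z,\gamma)$ and $\Sigma=\Prob\psi^{\otimes2}$. The function $\psi$ is the EIF. Our limit theory does not use this fact, which we rederive in Appendix~\ref{s:eif}.

Split the sample at random into a fixed number $L\ge2$ of folds, with sizes satisfying $n_l/n\to1/L$. Let $\Prob_{n,l}$ be the mean over fold $l$, and let $\widehat\gamma_l$ be fitted on the other folds. The estimator $\widehat\beta$ is a root of
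\[
\widehat\Psi(\beta)=\sum_{l=1}^L\frac{n_l}{n}\,\Prob_{n,l}\,\Omega(\beta,\widehat\gamma_l).
\]
The variance estimator is $\widehat\Sigma=\widehat H^{-1}\widehat V\widehat H^{-1}$. Here $\widehat V$ and $\widehat H$ are the corresponding cross-fitted averages of $\Omega^{\otimes2}$ and of the integrand of $H(\cdot)$, evaluated at $(\widehat\beta,\widehat\gamma_l)$.

\section{The estimator and its asymptotic property}

\subsection{Regularity conditions}\label{sec:cond}

We impose the following conditions for every $l$ and $a$.
\begin{itemize}
\item[(i)] There is a fixed $F\in L_2(\Prob)$ such that, for $\widetilde\gamma\in\{\gamma,\widehat\gamma_l\}$ and $\beta,\beta'\in\N$,
\[
|\Omega(\beta,\widetilde\gamma)|\le F,\qquad
|\Omega(\beta,\widetilde\gamma)-\Omega(\beta',\widetilde\gamma)|\le F|\beta-\beta'|.
\]
The matrix $H(\beta)$ is nonsingular throughout $\N$.
\item[(ii)] For fixed $b_1,b_2>0$, the functions $\pi_a,\widehat\pi_{a,l}$ take values in $(b_1,1-b_1)$, and $\mu,\widehat\mu_l,h_a,\widehat h_{a,l}$ take values in $(-b_2,b_2)$.
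\item[(iii)] $\|\widehat\gamma_l-\gamma\|=\op(1)$, and each of the following is $\op(n^{-1/2})$:
\[
\|\widehat\pi_{z,l}-\pi_z\|\,\|\widehat\mu_l-\mu\|,\qquad
\|\widehat\pi_{a,l}-\pi_a\|\,\|\widehat h_{a,l}-h_a\|,\qquad
\|\widehat h_{a,l}-h_a\|^2.
\]
\end{itemize}

Conditions (ii) and (iii) are those of CWZ. Their condition (i) asks that four classes, formed from $\Omega$ and its $\beta$-derivative, be Donsker with square-integrable envelopes. We discard the Donsker requirement and keep only the envelopes; an envelope for the derivative gives the Lipschitz bound above. If $Y$ and $M$ have finite variances, both bounds hold automatically with $F=C(1+|Y|+|M|)$.

\begin{remark}[Three conventions]\label{rem:conv}
We make explicit three points that the original statement leaves open. The root is taken in $\N$. The smoothness bounds hold on convex sets containing the fitted values, whereas CWZ state them on the supports of the true values. The envelope does not change with $n$. Appendix~\ref{s:examples} shows that the conclusion can fail if any one of these is dropped, even when $\mu$ and $\pi_a$ are known.
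\end{remark}

\subsection{A missing product rate}

The conventions in Remark~\ref{rem:conv} do not suffice to make the printed theorem true.

\begin{proposition}[Counterexample]\label{prop:counter}
There are a bounded data distribution, a linear working model and nuisance estimators that satisfy all hypotheses of Theorem~2 of CWZ, as well as Assumptions~\ref{a:ign}--\ref{a:smooth} and (i)--(iii), for which $\widehat\Psi$ has a unique root and $\sqrt n(\widehat\beta-\beta_z)\to\infty$ in probability.
\end{proposition}

The obstruction is an interaction between the outcome regression error and the score error. For a nuisance value $\widetilde\gamma$ with score $\widetilde\tau=r(\widetilde h)$, define
\[
B(\beta,\widetilde\gamma)=\Prob\bigl[\eta^{(21)}(\tau;\beta)(\widetilde\mu-\mu)(\widetilde\tau-\tau)\bigr],
\qquad B_n=\sum_{l=1}^L\frac{n_l}{n}B(\beta_z,\widehat\gamma_l).
\]

\subsection{The corrected theorem}

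\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:ign}--\ref{a:smooth} and conditions (i)--(iii), $\widehat\Psi$ has a root in $\N$ with probability tending to one. Every measurable choice $\widehat\beta$ of such a root has the following properties.
\begin{itemize}
\item[(a)] $\widehat\beta=\beta_z+\op(1)$, $\widehat\Sigma=\Sigma+\op(1)$, and
\begin{equation}\label{eq:main}
\widehat\beta-\beta_z=\Prob_n\psi-H^{-1}B_n+\op\bigl(n^{-1/2}+|B_n|\bigr).
\end{equation}
\item[(b)] $\widehat\beta-\beta_z=\Prob_n\psi+\op(n^{-1/2})$ if and only if $B_n=\op(n^{-1/2})$. In that case
\[
\sqrt n(\widehat\beta-\beta_z)\xrightarrow{d}N(0,\Sigma).
\]
In particular, this holds if, for every $l$,
\begin{equation}\label{eq:rate}
\|\widehat\mu_l-\mu\|\,\|\widehat\tau_l-\tau\|=\op(n^{-1/2}).
\end{equation}
\end{itemize}
\end{theorem}

The proof occupies Appendices~\ref{s:lemmas} and~\ref{s:proof}. Part (a) shows that the variance claim of CWZ needs no additional rate. When the theorem fails, Wald intervals therefore have the intended width but the wrong center. Since $\|\widehat\tau_l-\tau\|\le C\|\widehat h_l-h\|$, condition \eqref{eq:rate} holds when every nuisance error is $\op(n^{-1/4})$, which is the case that CWZ emphasize.

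\begin{remark}[Linear working model]
For $\eta(t;\beta)=(1,t)\beta$, the intercept coordinate of $B(\beta,\widehat\gamma_l)$ is zero and the slope coordinate is $\Prob[(\widehat\mu_l-\mu)(\widehat\tau_l-\tau)]$. The bias is thus present in the model used in the applications of CWZ.
\end{remark}

\subsection{Inference on the projected ETE curve}

Restoring the subscript $z$, the projected ETE at $t$ is $\eta_1(t;\beta_1)-\eta_0(t;\beta_0)$. Part (b), applied to both arms, and the delta method give the following.

\begin{corollary}
Suppose that the conditions of Theorem~\ref{thm:main} hold for both arms, with $B_n=\op(n^{-1/2})$ in each. For fixed $t\in\mathcal T$, $\sqrt n$ times the error of the plug-in projected ETE converges to a centered normal law with variance
\[
\Prob\bigl[\{\eta_1^{(2)}(t;\beta_1)^\top\psi_1-\eta_0^{(2)}(t;\beta_0)^\top\psi_0\}^2\bigr].
\]
\end{corollary}

\section{Relation to existing proofs}

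The Supplementary Material of CWZ was not available to us, so we compare our proof with the general arguments from which such a theorem would ordinarily be deduced. The closest is Lemma~3 of \citet{KBW}. It assumes consistency and a Donsker condition, and invokes Lemma~19.24 of \citet{vdV}. Theorem~3.3 of \citet{DML} uses entropy conditions and a maximal inequality, and \citet{Fava} first proves a functional central limit theorem. The mean-value argument of \citet{LR} requires convergence of the sample Jacobian. For \eqref{eq:Omega}, that Jacobian contains a third derivative of $\eta$, which need not be continuous under Assumption~\ref{a:smooth}. Each of these routes would also need a bias calculation like our Lemma~\ref{lem:bias}. Table~\ref{tab} lists the other steps and what replaces them.

\begin{table}[ht]
\centering\small
\caption{Steps of the usual arguments and their replacements.}\label{tab}
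\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.37\linewidth}>{\raggedright\arraybackslash}p{0.35\linewidth}@{}}
\toprule
&\textbf{Usual arguments}&\textbf{This paper}\\
\midrule
Uniformity in $\beta$&Donsker theory, entropy bounds, or a smooth sample Jacobian&Second moments summed over one finite grid\\
\addlinespace
Consistency&Assumed, or proved in a separate stage&Follows with the rate from one inequality\\
\addlinespace
Linearization&After localization at $\beta_z$&An exact identity on all of $\N$\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents. Lemma~\ref{lem:round} is a Lipschitz version of Lemma~3 of \citet{Huber}. The normalization, and the use of second moments on geometrically shrinking cells, are his; the Lipschitz bound reduces his construction to rounding. Conditioning on the training folds is standard \citep{DML}, as is obtaining a rate from strong convexity. Lemma~\ref{lem:bias} is a second-order remainder calculation of the usual kind; see \citet[Theorem~1]{OL} for a related bound. Products of two regression errors are familiar from the expected conditional covariance \citep{BKW}. What we add is the short route through these ingredients, the expansion \eqref{eq:main} for this estimator, and the counterexamples.

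\section{Discussion}

The correction changes the hypotheses of the theorem, and leaves the estimator and its standard error as they are. It matters most in randomized trials. There the propensity score is known, so condition (iii) permits an arbitrarily slow outcome regression. Expansion \eqref{eq:main} shows that this freedom is lost when the outcome error is aligned with the error in the score. Our results concern a fixed distribution and a working model of fixed dimension, as does the original theorem. They do not address group-based ETEs, whose indicator weights are not smooth in the score.

\appendix
\section*{Supplementary material}

Throughout, $C$ and the constants in $O(\cdot)$ do not depend on $n$, on $\beta\in\N$ or on the observation.

\section{Two lemmas}\label{s:lemmas}

\begin{lemma}[Bias]\label{lem:bias}
Let $\widetilde\gamma$ be a nuisance value obeying the range restrictions in Assumption~\ref{a:smooth} and (ii), and put
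\[
\rho=|\widetilde\pi_z-\pi_z|\,|\widetilde\mu-\mu|+\sum_a|\widetilde h_a-h_a|\bigl(|\widetilde\pi_a-\pi_a|+|\widetilde h_a-h_a|\bigr).
\]
Then $\Prob\,\Omega(\beta,\widetilde\gamma)=\Psi(\beta)-B(\beta,\widetilde\gamma)+O(\Prob\rho)$, uniformly on $\N$.
\end{lemma}

\begin{proof}
Tildes denote evaluation at $\widetilde\gamma$. Conditioning on $X$ and applying Taylor's formula to $r$ gives
\begin{align*}
\E[\widetilde Y^\dagger\mid X]&=\mu+(1-\pi_z/\widetilde\pi_z)(\widetilde\mu-\mu)=\mu+O(\rho),\\
\E[\widetilde D\mid X]&=\sum_a(\pi_a/\widetilde\pi_a)\,r_a(\widetilde h)(h_a-\widetilde h_a)=\tau-\widetilde\tau+O(\rho).
\end{align*}
For fixed $X$ and $\beta$, let $A(t)=\eta^{(2)}(t;\beta)\{\mu-\eta(t;\beta)\}$. The coefficient of $\widetilde D$ in \eqref{eq:Omega} equals $A'(\widetilde\tau)+\eta^{(21)}(\widetilde\tau;\beta)(\widetilde\mu-\mu)$. Both $A'$ and $\eta^{(21)}$ are bounded and Lipschitz, and $|\widetilde\tau-\tau|^2=O(\rho)$. Hence
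\begin{align*}
\E[\Omega(\beta,\widetilde\gamma)\mid X]
&=A(\widetilde\tau)+\bigl\{A'(\widetilde\tau)+\eta^{(21)}(\widetilde\tau;\beta)(\widetilde\mu-\mu)\bigr\}(\tau-\widetilde\tau)+O(\rho)\\
&=A(\tau)-\eta^{(21)}(\tau;\beta)(\widetilde\mu-\mu)(\widetilde\tau-\tau)+O(\rho).
\end{align*}
Now integrate over $X$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For $u\in\mathbb R^q$ with $|u|\le\delta$, let $f_u$ be vector-valued functions of $O$ with $f_0=0$ and $|f_u-f_v|\le F|u-v|$, where $F\in L_2(\Prob)$. If $\Prob_m$ is the mean over $m\ge2$ independent observations, then
\[
\E\sup_{|u|\le\delta}\frac{|(\Prob_m-\Prob)f_u|}{|u|+m^{-1/2}}\le c_m\|F\|,
\]
where $c_m\to0$ is a sequence depending only on $q$ and $\delta$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log m\rceil$. Round each coordinate of $u$ toward zero into the set
$\{0\}\cup\{\pm\delta e^{-j/k}:j=0,\dots,k^2\}$,
and call the result $u^*$. Each coordinate incurs either a relative error of at most $1/k$ or an absolute error of at most $\delta e^{-k}\le\delta/m$. Thus $|u^*|\le|u|$ and $|u-u^*|\le|u|/k+\sqrt q\,\delta/m$. Summing over the at most $(2k^2+3)^q$ nonzero values $v$ of $u^*$, we get
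\[
|(\Prob_m-\Prob)f_u|\le|u|\sum_v\frac{|(\Prob_m-\Prob)f_v|}{|v|}
+(\Prob_mF+\Prob F)\Bigl(\frac{|u|}{k}+\frac{\sqrt q\,\delta}{m}\Bigr).
\]
Each summand has second moment at most $\|F\|^2/m$. The claim follows with
$c_m=\{(2k^2+3)^q+2\sqrt q\,\delta\}/\sqrt m+2/k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

Write $u=\beta-\beta_z$, $\widehat u=\widehat\beta-\beta_z$ and $\Omega_*=\Omega(\beta_z,\gamma)$. When treating fold $l$, we condition on the partition and the other folds. By Markov's inequality, a nonnegative variable whose conditional mean is $\op(1)$ is itself $\op(1)$.

\medskip\noindent\emph{Step 1. The population loss is strongly convex.}
Assumptions~\ref{a:ign}--\ref{a:pos} give $\E[Y(z)\mid X]=\mu$, so $\E[Y(z)\mid\tau]=\E[\mu\mid\tau]$. Differentiating under the expectation, with bounded integrands, gives $\nabla Q=-\Psi$ and $\nabla^2Q(\beta)=H(\beta)$. Since $\beta_z$ is a minimizer, $\Psi(\beta_z)=0$ and $H$ is positive semidefinite. The smallest eigenvalue of $H(\beta)$ is continuous on the ball $\N$, is nonnegative at the center, and never vanishes by (i). It is therefore at least some $\lambda>0$ on $\N$. Consequently,
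\begin{equation}\label{eq:convex}
\Psi(\beta)=-\overline H(u)\,u,\qquad \overline H(u):=\int_0^1H(\beta_z+su)\,ds\succeq\lambda I.
\end{equation}
Also $\Prob\Omega_*=\Psi(\beta_z)=0$, by Lemma~\ref{lem:bias} with $\widetilde\gamma=\gamma$.

\medskip\noindent\emph{Step 2. A uniform expansion.}
Let $\Delta_l=\Omega(\beta_z,\widehat\gamma_l)-\Omega_*$ and $W=1+|Y|+|M|$. Formula \eqref{eq:Omega} is affine in $(Y,M)$, with coefficients that are bounded and Lipschitz in $(\beta,\gamma(X))$. So $|\Delta_l|\le CW|\widehat\gamma_l-\gamma|$, while $|\Delta_l|\le2F$ by (i). For every $K$,
\[
\|\Delta_l\|^2\le C^2K^2\|\widehat\gamma_l-\gamma\|^2+4\Prob[F^2\I(W>K)].
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that $\|\Delta_l\|=\op(1)$. Now decompose
\begin{align*}
\Prob_{n,l}\Omega(\beta,\widehat\gamma_l)={}&\Prob_{n,l}\Omega_*+\Prob\Omega(\beta,\widehat\gamma_l)+(\Prob_{n,l}-\Prob)\Delta_l\\
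&+(\Prob_{n,l}-\Prob)\{\Omega(\beta,\widehat\gamma_l)-\Omega(\beta_z,\widehat\gamma_l)\}.
\end{align*}
By Lemma~\ref{lem:bias}, Cauchy--Schwarz and (iii), the second term is $\Psi(\beta)-B(\beta,\widehat\gamma_l)+\op(n^{-1/2})$. Replacing $\beta$ by $\beta_z$ in $B$ costs at most $C|u|\,\|\widehat h_l-h\|=\op(1)|u|$. The third term has conditional second moment at most $\|\Delta_l\|^2/n_l$, so it is $\op(n^{-1/2})$. The fourth is $\op(1)(|u|+n^{-1/2})$ by Lemma~\ref{lem:round}. Averaging over folds and using \eqref{eq:convex}, we obtain, uniformly on $\N$,
\begin{equation}\label{eq:uniform}
\widehat\Psi(\beta)=-\overline H(u)\,u+\Prob_n\Omega_*-B_n+\op(1)\bigl(|u|+n^{-1/2}\bigr).
\end{equation}
Here $\Prob_n\Omega_*=\Op(n^{-1/2})$ and
\begin{equation}\label{eq:Bbound}
|B_n|\le C\max_l\|\widehat\mu_l-\mu\|\,\|\widehat\tau_l-\tau\|=\op(1).
\end{equation}

\medskip\noindent\emph{Step 3. Solving the equation.}
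The function $-\Omega$ is the $\beta$-gradient of $\frac12(Y^\dagger-\eta)^2-\eta^{(1)}\,(\mu-\eta)D$, so $-\widehat\Psi$ is the gradient of a sample loss. By \eqref{eq:uniform}, $-u^\top\widehat\Psi(\beta)\ge\lambda\delta^2-\op(1)$ uniformly on $|u|=\delta$. With probability tending to one, the minimum of that loss over $\N$ is therefore interior, and is a root.

At any root in $\N$, \eqref{eq:convex} and \eqref{eq:uniform} give
\[
\{\lambda-\op(1)\}|\widehat u|\le\Op(n^{-1/2})+|B_n|.
\]
Hence $\widehat u=\Op(n^{-1/2}+|B_n|)=\op(1)$ and $\overline H(\widehat u)=H+\op(1)$. Substituting these into \eqref{eq:uniform} yields \eqref{eq:main}.

If $B_n=\op(n^{-1/2})$, then \eqref{eq:main} reads $\widehat u=\Prob_n\psi+\op(n^{-1/2})$, and the central limit theorem applies. Conversely, this representation and \eqref{eq:main} imply $|B_n|\le\op(1)(n^{-1/2}+|B_n|)$, so $B_n=\op(n^{-1/2})$. Together with \eqref{eq:Bbound}, this proves (b).

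\medskip\noindent\emph{Step 4. The variance estimator.}
By (i) and Step~2,
\[
\Prob_{n,l}|\Omega(\widehat\beta,\widehat\gamma_l)-\Omega_*|^2\le2|\widehat u|^2\,\Prob_{n,l}F^2+2\,\Prob_{n,l}|\Delta_l|^2=\op(1).
\]
Cauchy--Schwarz and the law of large numbers give $\widehat V=\Prob\Omega_*^{\otimes2}+\op(1)$. The integrand of $H(\cdot)$ is bounded and Lipschitz in $(\beta,\gamma(X))$. Replacing $(\widehat\beta,\widehat\gamma_l)$ by $(\beta_z,\gamma)$ thus changes its fold average by at most $C(|\widehat u|+\Prob_{n,l}|\widehat\gamma_l-\gamma|)=\op(1)$. So $\widehat H=H+\op(1)$ and $\widehat\Sigma=\Sigma+\op(1)$. \qed

\section{Counterexamples}\label{s:examples}

In all examples $z=1$, $M(1)=M(0)$ and $Y(1)=Y(0)$. The covariate $X$, the treatment $Z\sim\mathrm{Bernoulli}(1/2)$ and a fair sign $\varepsilon$ are independent. The fitted functions are nonrandom and common to all folds, with $\widehat\pi_a=1/2$. Put $\alpha=n^{-1/3}$.

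\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X$ be uniform on $[-1,1]$, and take $M=X$, $Y=\varepsilon$, $r(x,y)=x$ and $\eta(t;\beta)=\beta t$. Then $\tau=h_a=X$, $\mu=0$, $\beta_z=0$, $H(\beta)\equiv1/3$ and $\Sigma=6$. With $\kappa=n^{-1/12}$ and $c=1-\alpha$, set
\[
\widehat h_a=cX,\qquad\widehat\mu=\kappa X.
\]
The fitted PV regressions and scores stay in the true support $[-1,1]$, and the smoothness, boundedness and envelope conditions hold. All four classes in condition (i) of CWZ have the form $\{f+\beta g:|\beta|\le\delta\}$ with bounded $f,g$, so they are Donsker. Condition (iii) holds because the propensity error is zero, $\kappa\to0$ and $\alpha=o(n^{-1/4})$. Substitution in \eqref{eq:Omega} gives the unique root
\[
\widehat\beta=\frac{\Prob_n\bigl[2cZX\varepsilon+c\kappa(1-2Z)X^2+2\alpha\kappa ZX^2\bigr]}{\Prob_n\bigl[c^2X^2+4\alpha cZX^2\bigr]}
=\frac{\alpha\kappa/3+\Op(n^{-1/2})}{1/3+\op(1)}.
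\]
Since $\alpha\kappa=n^{-5/12}$, we conclude that $\sqrt n\,\widehat\beta=n^{1/12}\{1+\op(1)\}$.
\end{proof}

We next justify Remark~\ref{rem:conv}. In each case $Y=\mu=\widehat\mu=0$ and $h=0$, so that $B_n=0$, and the unique minimizer is $\beta_z=0$.

\smallskip\noindent\emph{Choice of root.} Take $M=0$, $\widehat h=0$, $r(x,y)=x$ and $\eta(t;\beta)=\beta/(1+\beta^2)$. All conditions hold for small $\delta$, yet $\beta=1$ is a root for every sample.

\smallskip\noindent\emph{Domain of smoothness.} Take $M=0$, $\widehat h_a=\alpha$, $r(x,y)=|x|^{5/4}$ and $\eta(t;\beta)=\beta+t$. The derivatives of $r$ are trivially bounded and Lipschitz on the one-point support of $h$. However, $\widehat\beta=\alpha^{5/4}(\frac52\Prob_nZ-1)=n^{-5/12}\{\frac14+\op(1)\}$.

\smallskip\noindent\emph{Common envelope.} Let $\Prob(X>x)=x^{-10/9}$ for $x\ge1$. Take $M=\varepsilon X$, $\widehat h_a=\alpha\I(X\le n)$, $r(x,y)=x^2$ and $\eta(t;\beta)=\beta+t$. For each $n$ the four classes are bounded and Donsker, and
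\[
\widehat\beta=-4\alpha\,\Prob_n[Z\varepsilon X\I(X\le n)]+O(n^{-2/3}).
\]
With probability tending to $1-e^{-1/2}$, some observation has $Z_i=1$ and $n^{9/10}\le X_i\le n$. Given everything except the sign of the first such observation, at least one value of that sign makes $|\sqrt n\,\widehat\beta|\ge4n^{1/15}-o(1)$. So $\sqrt n\,\widehat\beta$ is not tight.

\section{The function $\psi$ is the EIF}\label{s:eif}

This is Proposition~2 of CWZ, and it also follows from Lemma~\ref{lem:bias}. So that nearby distributions remain within the domain of smoothness, let $\mathcal H$ and $\mathcal T$ contain neighborhoods of the supports of $h$ and $\tau$.

Let $s=s_0-\Prob s_0$, where $s_0$ is bounded and vanishes when $W$ is large. Such functions are dense in the mean-zero subspace of $L_2(\Prob)$. Under $d\Prob_v=(1+vs)\,d\Prob$,
\[
\mu_v-\mu=\frac{v\,\E[s_0(Y-\mu)\mid X,Z=z]}{1+v\,\E[s\mid X,Z=z]}=O(|v|)
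\]
uniformly in $X$, and likewise for the other coordinates of $\gamma_v$. As in CWZ, the parameter under $\Prob_v$ is a root of the population estimating function, which equals $\Prob_v\Omega(\beta,\gamma_v)$. Lemma~\ref{lem:bias}, \eqref{eq:convex} and the Lipschitz bound $CW$ from Step~2 give
\[
\Prob_v\Omega(\beta,\gamma_v)=\Prob\Omega(\beta,\gamma_v)+v\,\Prob[s\,\Omega(\beta,\gamma_v)]
=-\overline H(u)u+v\,\Prob[s\Omega_*]+O(v^2+|v||u|).
\]
The argument of Step~3 shows that, for small $v$, a root exists in $\N$ and every such root satisfies $u=v\,\Prob[s\psi]+o(|v|)$. The pathwise derivative is therefore $\Prob[s\psi]$. Since $\psi$ has mean zero and finite variance, it is the EIF in the nonparametric model. \qed

\end{document}
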